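# A preconditioner based on survival probabilities for symmetric Toeplitz-plus-diagonal diffusion matrices in arbitrary domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we take a symmetric multilevel Toeplitz or circulant matrix with nonpositive off-diagonal entries and a nonnegative symbol, restrict it to an arbitrary set of grid points, and add an arbitrary nonnegative diagonal matrix. When the result is positive definite, we construct a preconditioner from a Jacobi term and $J$ circulant matrices scaled by survival probabilities. Here $J$ is logarithmic in the ratio of the total jump rate to the smallest eigenvalue. The spectrum of the preconditioned matrix lies in $[2^{-80},25]$, whatever the kernel, dimension, matrix size, domain and diagonal. Since the lower constant is too small to predict iteration counts, we also give a variant with condition number at most $128J(J+2)$. This second bound holds for every weighted graph Laplacian. The weights can be computed with the preconditioner itself. For penalized Riesz fractional diffusion equations of fixed dimension and orders, we obtain a deterministic solver with $O(N\log^3N)$ setup and $O(N\log N\log(2/\varepsilon))$ operations per time step for accuracy $\varepsilon$, in exact arithmetic.

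## 1. Introduction

Consider the penalized Riesz space fractional diffusion equation

$$
\frac{\partial u}{\partial t}=\sum_{i=1}^d k_i\frac{\partial^{\alpha_i}u}{\partial|x_i|^{\alpha_i}}-\frac{1-1_\Omega(x)}{\eta}\,u+f(u,x,t),\tag{1.1}
$$

posed on a box with zero exterior values, where $1<\alpha_i<2$ and $k_i>0$. The physical domain $\Omega$ lies in the box, and the small parameter $\eta>0$ forces $u$ towards zero outside $\Omega$. On a uniform grid, each implicit time step leads to a Toeplitz-plus-diagonal system. The same structure comes from absorption terms and from a variable scalar diffusivity. The fast Fourier transform (FFT) multiplies such a matrix by a vector quickly, but does not diagonalize it.

On a box with constant coefficients, the sine transform gives a uniformly bounded preconditioned spectrum [1]. For nonconstant coefficients, the approximate inverses in [2, 3] combine shifted circulant matrices with weights read off from the coefficient. The mesh-independent convergence result in [4] assumes partial Lipschitz continuity of the coefficients. A penalty term is both discontinuous and large.

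For convex domains, penalized schemes and their preconditioners were developed in [5, 6, 7]. Huang and Sun [7] replaced the Toeplitz part by a $\tau$ matrix, kept the diagonal, and obtained a spectrum in $(1/2,3/2)$. That preconditioner cannot be inverted by the sine transform. They therefore used a combination of two shifted inverses, weighted by the indicators of $\Omega$ and its complement, and stated in their Remark 4.1 that no spectral theory was available for it. This leaves the question of whether some combination of diagonal matrices and fast transforms is uniformly equivalent to the inverse.

Multilevel methods [8] give uniform bounds under hypotheses on the geometry and the kernel. Examples include domains not resolved by the coarse grid [9], the fractional Laplacian on Lipschitz domains [10], and a class of finite-horizon kernels on Lipschitz domains [11]. Randomized solvers for diagonally dominant systems [12] need no such hypotheses, and can be applied to dense kernels after sparsification. They do not give a closed formula in terms of transforms.

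In this paper, we answer the question for all symmetric diffusion kernels at once, using a preconditioner different from that of [7]. Let $T$ be a circulant Laplacian with diagonal entry $a$. Let $M$ be a positive definite matrix obtained by adding a diagonal matrix $D\ge0$ to a principal submatrix of $T$. Put $t_j=4^{j-1}/a$, start from the vector of ones, and take the backward Euler steps $(I+t_jM)\varphi_j=\varphi_{j-1}$. With $\Phi_j=\operatorname{diag}(\varphi_j)$ and $t_J\lambda_{\min}(M)\ge1$, Theorem 4.1 gives

$$
2^{-80}M^{-1}\ \le\ (aI+D)^{-1}+\sum_{j=1}^Jt_j\,\Phi_j(I+t_jT)^{-2}\Phi_j\ \le\ 25\,M^{-1}.\tag{1.2}
$$

No regularity of the domain or of $D$ is assumed. The kernel needs no decay, scaling, isotropy or ellipticity, and the constants do not depend on the dimension. To our knowledge, no such bound was known. Theorem 4.2 gives a logarithmic bound with moderate constants for arbitrary graph Laplacians, and Theorem 5.1 accounts for the cost of the weights.

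The entries of $\varphi_j$ are survival probabilities of a killed random walk. The form of (1.2) is suggested by the factorization of a killed heat kernel into the free kernel and two survival probabilities, which is known for Lipschitz and $\kappa$-fat sets [13, 14, 15]. We prove a time-summed version for quadratic forms, in which the geometric hypotheses disappear. A related dimension-free result is the Hardy inequality of Chen, Xiao, Yang, Yuan and Zhang [16], whose weight is built from Brownian absorption times on an arbitrary open set. Our proof uses the additive structure of [8], the classical ground state identity, the nonnegative curvature of abelian Cayley graphs [17], and Rota's maximal inequality [18].

Section 2 describes the discretization and the class of matrices. Section 3 contains the estimates for the weights, and Section 4 the spectral analysis. The algorithm and its cost are given in Section 5, followed by concluding remarks in Section 6.

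## 2. Finite difference discretization

Let the box have $n_i\ge2$ interior nodes and mesh size $h_i$ in direction $i$. The Grünwald coefficients are $g_0=1$ and $g_l=(1-(\alpha+1)/l)g_{l-1}$. Set $\omega_1^{(\alpha)}=g_0+g_2$ and $\omega_k^{(\alpha)}=g_{k+1}$ for $k\ge2$. The identities $\sum_lg_l=0$ and $g_l=\Gamma(l-\alpha)/(\Gamma(-\alpha)\,l!)$ give

$$
\omega_k^{(\alpha)}>0,\qquad\sum_{k\ge1}\omega_k^{(\alpha)}=\alpha,\qquad\omega_k^{(\alpha)}\asymp k^{-1-\alpha},\tag{2.1}
$$

with comparison constants depending on $\alpha\in(1,2)$. The scheme of [7], written in $d$ dimensions, is

$$
(I-A+D_\eta)u^{n}=u^{n-1}+\Delta t\,f^{n-1}.\tag{2.2}
$$

The diagonal matrix $D_\eta$ equals $\Delta t/\eta$ outside $\Omega$ and zero inside. The matrix $-A$ is a sum of $d$ symmetric Toeplitz matrices, each acting in one direction. The $i$th has diagonal $2\alpha_ic_i$ and $k$th off-diagonals $-c_i\omega_k^{(\alpha_i)}$, where $c_i=\Delta t\,k_i/(2|\cos(\alpha_i\pi/2)|h_i^{\alpha_i})$.

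We work with a much larger class. Let $\mathbb G$ be a set of $N$ points, and let $w(x,y)=w(y,x)\ge0$ with $w(x,x)=0$. Define the *Laplacian* $T$ and the total jump rate $a$ by

$$
(Tg)(x)=\sum_yw(x,y)\big(g(x)-g(y)\big),\qquad a=\max_x\sum_yw(x,y).
$$

We assume $a>0$. We call $T$ *circulant* if $\mathbb G=\mathbb Z_{m_1}\times\dots\times\mathbb Z_{m_d}$ and $w(x,y)=w(y-x)$.

Let $V\subset\mathbb G$ be any nonempty set, and identify $\mathbb R^V$ with the vectors vanishing outside $V$. For any nonnegative diagonal matrix $D$ on $V$, put

$$
Mv=1_V\,Tv+Dv,\qquad\Lambda=aI+D\qquad(v\in\mathbb R^V).\tag{2.3}
$$

Inequalities between symmetric matrices are meant in the sense of quadratic forms. Since $0\le T\le2aI$,

$$
0\le M\le2\Lambda,\qquad\Lambda\le M+aI.\tag{2.4}
$$

**Lemma 2.1.** *Let $[\tau_{x-y}]$ be a non-diagonal symmetric multilevel Toeplitz matrix of order $n_1\cdots n_d$. Suppose that $\tau_z\le0$ for $z\ne0$ and that $s=\sum_{|z_i|<n_i}\tau_z\ge0$. Then any principal submatrix plus any nonnegative diagonal matrix has the form (2.3), with $T$ circulant, $m_i=2n_i$ and $D\ge sI$.*

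*Proof.* The vectors $z$ with all $|z_i|<n_i$ are distinct in $\mathbb G$. Put $w(z)=-\tau_z$ for the nonzero ones, and $w=0$ elsewhere. On the box, $T+sI$ has entries $\tau_{x-y}$. It remains to absorb $sI$ into $D$. ∎

Under the sign condition, $s\ge0$ says exactly that the symbol $\sum_z\tau_ze^{\mathrm iz\cdot\theta}$ is nonnegative. By (2.1), the lemma applies to (2.2).

Products, powers and inequalities of vectors are understood entrywise. We write $\|\cdot\|$ for the Euclidean norm, $\|v\|_H^2=\langle Hv,v\rangle$, $\mathcal E(g)=\langle Tg,g\rangle$, and from now on

$$
\Gamma(g,h)(x)=\frac12\sum_yw(x,y)\big(g(y)-g(x)\big)\big(h(y)-h(x)\big),\qquad\Gamma(g)=\Gamma(g,g).
$$

Then $\sum_x\Gamma(g,h)(x)=\langle Tg,h\rangle$ and $\Gamma(g,h)^2\le\Gamma(g)\Gamma(h)$. Also $\mathcal E(v)\le\|v\|_M^2$ for $v\in\mathbb R^V$. Expanding the differences gives the product rule

$$
M(vg)=g\,Mv+v\,Tg-2\Gamma(v,g)\quad\text{on }V,\qquad v\in\mathbb R^V,\ g\in\mathbb R^{\mathbb G}.\tag{2.5}
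$$

## 3. Stability analysis of the weights

Let $t_j=4^{j-1}/a$ for $j\ge0$. For $j\ge1$, define

$$
R_j=(I+t_jM)^{-1},\quad Q_j=R_j\cdots R_1,\qquad S_j=(I+t_jT)^{-1},\quad P_j=S_j\cdots S_1,
$$

and let $Q_0$ and $P_0$ be identity matrices. The weights are

$$
\varphi_j=Q_j1_V,\qquad\Phi_j=\operatorname{diag}(\varphi_j).
$$

We regard $\Phi_j$ as a map between $\mathbb R^{\mathbb G}$ and $\mathbb R^V$ in either direction.

To interpret the weights, consider a walk with jump rates $w$ that is killed at rate $D$ and on leaving $V$. Then $\varphi_j(x)$ is its probability of surviving, from $x$, for a sum of independent exponential times with means $t_1,\dots,t_j$.

The first two lemmas hold for every Laplacian.

**Lemma 3.1.** *On $V$ we have $0<\varphi_j\le\varphi_{j-1}\le1$ and $t_jM\varphi_j=\varphi_{j-1}-\varphi_j$ for $j\ge1$.*

*Proof.* The matrix $I+t_jM$ is strictly diagonally dominant, with positive diagonal and nonpositive off-diagonal entries. Hence $R_j$ has nonnegative entries and a positive diagonal, so $\varphi_j>0$ on $V$. Moreover,

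$$
(M1_V)(x)=D_{xx}+\sum_{y\notin V}w(x,y)\ge0,
$$

so $M\varphi_j=Q_jM1_V\ge0$. The identity follows from the definition and gives the monotonicity. ∎

**Lemma 3.2.** *For $j\ge1$ and $g\in\mathbb R^{\mathbb G}$,*

$$
\|\varphi_jg\|_M^2=\langle\varphi_jM\varphi_j,g^2\rangle+\frac12\sum_{x,y}w(x,y)\varphi_j(x)\varphi_j(y)\big(g(y)-g(x)\big)^2,\tag{3.1}
$$

$$
\langle\Gamma(\varphi_j),g^2\rangle\le2\langle\varphi_jM\varphi_j,g^2\rangle+4\mathcal E(g).\tag{3.2}
$$

*Proof.* Write $\varphi=\varphi_j$. For a pair $(x,y)$, let $\delta g=g(y)-g(x)$ and $\bar g=(g(x)+g(y))/2$. Formula (3.1) follows by summing

$$
\big(\delta(\varphi g)\big)^2-\delta\varphi\,\delta(\varphi g^2)=\varphi(x)\varphi(y)(\delta g)^2
$$

against $w/2$. The terms containing $D$ are the same on both sides.

For (3.2), put $X=\langle\Gamma(\varphi),g^2\rangle=\frac12\sum w\,(\delta\varphi)^2\,\overline{g^2}$. We have $\delta(\varphi g^2)=\overline{g^2}\,\delta\varphi+2\bar\varphi\,\bar g\,\delta g$, where $0\le\bar\varphi\le1$ and $\bar g^2\le\overline{g^2}$. Since $D\ge0$, the Cauchy–Schwarz inequality gives

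$$
\langle\varphi M\varphi,g^2\rangle\ge\langle T\varphi,\varphi g^2\rangle\ge X-2X^{1/2}\mathcal E(g)^{1/2}\ge\tfrac12X-2\mathcal E(g).\qquad∎
$$

In the rest of this section, $T$ is circulant. The spectral analysis uses this assumption only through the next lemma, which expresses the nonnegative curvature of abelian Cayley graphs; compare [17].

**Lemma 3.3.** *Let $g\in\mathbb R^{\mathbb G}$ and $\chi=\Gamma(g)^{1/2}$. Then*

$$
\|\chi\|^2=\mathcal E(g),\qquad\mathcal E(\chi)\le\|Tg\|^2,\qquad\Gamma(P_jg)^{1/2}\le P_j\chi.
$$

*Proof.* The first identity is immediate. Put $F_z=\sqrt{w(z)/2}\,\big(g(\cdot+z)-g\big)$, so that $\chi(x)$ is the Euclidean length of $(F_z(x))_z$. The reverse triangle inequality and the commutation of $T$ with translations give

$$
\mathcal E(\chi)\le\sum_z\langle TF_z,F_z\rangle=\sum_x\Gamma(Tg,g)(x)=\|Tg\|^2.
$$

The matrix $P_j$ also commutes with translations, and its entries are nonnegative. The last claim is therefore the triangle inequality for $(P_jF_z(x))_z$. ∎

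We first deduce that multiplication by $\varphi_j$ carries vectors that are smooth for $T$ into vectors that are smooth for $M$.

**Lemma 3.4.** *For $j\ge1$, we have $\Phi_jS_j^2\Phi_j\le30R_j^2$ on $\mathbb R^V$.*

*Proof.* Write $t=t_j$. By (2.5) and Lemma 3.1,

$$
(I+tM)(\varphi_jg)=\varphi_{j-1}g+t\varphi_jTg-2t\,\Gamma(\varphi_j,g)\quad\text{on }V.\tag{3.3}
$$

Lemma 3.1 also gives $\varphi_jM\varphi_j\le\varphi_j(1-\varphi_j)/t\le1/(4t)$. Apply (3.2) to $\chi=\Gamma(g)^{1/2}$ and use Lemma 3.3. This yields

$$
\|2t\,\Gamma(\varphi_j,g)\|^2\le4t^2\langle\Gamma(\varphi_j),\chi^2\rangle\le2t\,\mathcal E(g)+16t^2\|Tg\|^2\le16\|(I+tT)g\|^2.
$$

The other two terms in (3.3) have total norm at most $\|g\|+t\|Tg\|\le\sqrt2\,\|(I+tT)g\|$. Thus

$$
\|(I+tM)\Phi_jS_j\|\le4+\sqrt2<\sqrt{30}.
$$

Taking transposes gives $\|S_j\Phi_jf\|^2\le30\|R_jf\|^2$ for all $f\in\mathbb R^V$. ∎

For the lower bound we need estimates summed over all levels. Expanding $\|P_{j-1}g\|^2=\|(I+t_jT)P_jg\|^2$ and telescoping gives

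$$
\sum_{j\ge1}t_j\,\mathcal E(P_jg)\le\tfrac12\|g\|^2.\tag{3.4}
$$

We also use the maximal inequality

$$
\Big\|\sup_{s\ge0}e^{-sT}\chi\Big\|\le2\|\chi\|,\qquad\chi\ge0.\tag{3.5}
$$

For completeness, we recall Rota's argument [18]. Let $(Z_k)$ be the Markov chain with uniform initial law and symmetric transition matrix $\Pi=e^{-2^{-l}T}$. Then

$$
\Pi^k\chi(Z_k)=\mathbb E[\chi(Z_0)\mid Z_k,Z_{k+1},\dots]
$$

is a reversed martingale. Its conditional expectation given $Z_0$ is $\Pi^{2k}\chi(Z_0)$. The inequalities of Doob and Jensen give $\|\sup_k\Pi^{2k}\chi\|\le2\|\chi\|$, and (3.5) follows as $l\to\infty$.

The following is a discrete Carleson embedding estimate.

**Lemma 3.5.** *If $\chi\in\mathbb R^{\mathbb G}$ is nonnegative, then*

$$
\sum_{j\ge1}t_j\big\langle\Gamma(\varphi_j),(P_j\chi)^2\big\rangle\le6\|\chi\|^2.
$$

*Proof.* Since $S_j=\int_0^\infty e^{-s}e^{-st_jT}\,ds$, the matrix $P_j$ is an average of the matrices $e^{-sT}$. Hence $0\le P_j\chi\le\chi^*:=\sup_se^{-sT}\chi$. By Lemma 3.1,

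$$
2t_j\varphi_jM\varphi_j=2\varphi_j(\varphi_{j-1}-\varphi_j)\le\varphi_{j-1}^2-\varphi_j^2.
$$

The right-hand sides are nonnegative and sum to at most $1$ at each point. By (3.2), (3.4) and (3.5), the sum in the lemma is at most

$$
\|\chi^*\|^2+4\sum_jt_j\,\mathcal E(P_j\chi)\le4\|\chi\|^2+2\|\chi\|^2.\qquad∎
$$

We now compare the killed evolution $Q_jh$ with the weighted free evolution $\varphi_jP_jh$.

**Lemma 3.6.** *For $h\in\mathbb R^V$, let $e_j(h)=Q_jh-\varphi_jP_jh$. Then*

$$
\sum_{j\ge1}t_j^{-1}\|(I+t_jM)e_j(h)\|^2\le128\,\mathcal E(h).
$$

*Proof.* Write $e_j=e_j(h)$ and $h_j=P_jh$, so that $e_0=0$ and $h_{j-1}=h_j+t_jTh_j$. Formula (3.3) with $g=h_j$ gives, on $V$,

$$
(I+t_jM)e_j=e_{j-1}+t_j\rho_j,\qquad\rho_j=(\varphi_{j-1}-\varphi_j)Th_j+2\Gamma(\varphi_j,h_j).
$$

Applying (3.4) to $T^{1/2}h$ yields $\sum_jt_j\|Th_j\|^2\le\frac12\mathcal E(h)$. With $\chi=\Gamma(h)^{1/2}$, Lemmas 3.3 and 3.5 yield

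$$
\sum_jt_j\|\Gamma(\varphi_j,h_j)\|^2\le\sum_jt_j\big\langle\Gamma(\varphi_j),(P_j\chi)^2\big\rangle\le6\,\mathcal E(h).
$$

Therefore

$$
\sum_jt_j\|\rho_j\|^2\le\big(2^{-1/2}+2\sqrt6\big)^2\mathcal E(h)\le32\,\mathcal E(h).
$$

Put $y_j=t_j^{-1/2}\|(I+t_jM)e_j\|$. Since $M\ge0$ and $t_j=4t_{j-1}$, we have $y_0=0$ and $y_j\le\frac12y_{j-1}+t_j^{1/2}\|\rho_j\|$. Young's convolution inequality gives $\sum_jy_j^2\le4\sum_jt_j\|\rho_j\|^2$. ∎

## 4. Preconditioning

### 4.1. The weighted preconditioner

Let $T$ be circulant. Choose symmetric matrices $K_j$ on $\mathbb R^{\mathbb G}$ such that

$$
\mu P_j^2\le K_j\le\nu S_j^2,\qquad0<\mu\le1\le\nu.\tag{4.1}
$$

The basic choice is $K_j=S_j^2$, for which $\mu=\nu=1$. A cheaper choice for the Riesz equation appears in Section 5.2. For $J\ge0$, define

$$
B_J=\Lambda^{-1}+\sum_{j=1}^Jt_j\Phi_jK_j\Phi_j,\qquad M_J=M+\frac1{2t_J}I.\tag{4.2}
$$

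The matrix $B_J$ is an approximate inverse, so it is applied by multiplication. We compare it with $M_J^{-1}$ for every $J$, because this will allow each weight to be computed from the earlier ones.

### 4.2. Spectral analysis

**Theorem 4.1.** *Let $T$ be a circulant Laplacian, let $V$ and $D\ge0$ be arbitrary, and assume (4.1). For every $J\ge0$,*

$$
2^{-79}\mu\,M_J^{-1}\le B_J\le25\nu\,M_J^{-1}.\tag{4.3}
$$

*If $t_J\lambda_{\min}(M)\ge1$, then the spectrum of $B_JM$ lies in $[2^{-80}\mu,\,25\nu]$.*

*Proof.* The last assertion follows from (4.3), since then $M\le M_J\le\frac32M$. For $J=0$, (2.4) gives $\Lambda\le M_0\le4\Lambda$, which implies (4.3). Assume now that $J\ge1$.

*The upper bound.* For $x\ge0$, the inequality $(1+x)^2\ge4x$ implies

$$
\frac x{(1+x)^2}\le\frac34\left(\frac1{1+x/2}-\frac1{1+2x}\right).
$$

Set $x=t_j\lambda$ with $\lambda>0$. The right-hand side telescopes in $j$, giving

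$$
\sum_{j=1}^J\frac{t_j}{(1+t_j\lambda)^2}\le\frac34\Big(\lambda+\frac1{2t_J}\Big)^{-1}.
$$

By continuity this also holds for $\lambda=0$, so

$$
\sum_{j=1}^Jt_jR_j^2\le\tfrac34M_J^{-1}.\tag{4.4}
$$

Moreover $M_J\le\frac52\Lambda$ by (2.4). Lemma 3.4 now gives

$$
B_J\le\big(\tfrac52+30\cdot\tfrac34\,\nu\big)M_J^{-1}\le25\nu M_J^{-1}.
$$

*The lower bound.* Lemma 3.6 does not make the error $e_j$ small at any prescribed level. We gain smallness by averaging over twenty consecutive levels.

Fix $f\in\mathbb R^V$, and put

$$
v=M_J^{-1}f,\qquad F=\|v\|_{M_J},\qquad b_0^2=\langle f,\Lambda^{-1}f\rangle,\qquad b^2=\sum_{j=1}^Jt_j\|P_j\Phi_jf\|^2.
$$

Then $F^2=\langle f,M_J^{-1}f\rangle$ and $\langle f,B_Jf\rangle\ge\mu(b_0^2+b^2)$. It suffices to show that $F^2\le2^{79}(b_0^2+b^2)$.

Let $s_k=t_{20k+1}=4^{20k}/a$, and decompose $v=\sum_{k\ge0}v_k$ spectrally with respect to $M_J$. The component $v_0$ corresponds to eigenvalues greater than $1/s_1$. For $k\ge1$, the component $v_k$ corresponds to eigenvalues in $(1/s_{k+1},1/s_k]$.

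An eigenvalue $\theta>1/s_1$ satisfies $\theta+a\le(1+2^{40})\theta$. Hence, by (2.4),

$$
\|v_0\|_{M_J}^2\le(1+2^{40})\big\langle f,(M_J+aI)^{-1}f\big\rangle\le2^{42}b_0^2.\tag{4.5}
$$

Next let $\beta^2=\sum_{k\ge1}\|v_k\|_{M_J}^2$ and $I_k=\{20k-19,\dots,20k\}$. In what follows, $k$ ranges over the indices $k\ge1$ with $v_k\ne0$. For these indices $s_k\le2t_J$, so the sets $I_k$ are disjoint subsets of $\{1,\dots,J\}$.

On the spectral subspace containing $v_k$, we have $M\le1/s_k$. For $j\in I_k$, the eigenvalues of $Q_j$ on this subspace are therefore at least $1-\sum_{i\le20k}t_i/s_k\ge2/3$. Consequently,

$$
\tfrac23\|v_k\|_{M_J}^2\le\langle f,Q_jv_k\rangle=\langle P_j\Phi_jf,v_k\rangle+\big\langle R_jf,(I+t_jM)e_j(v_k)\big\rangle.\tag{4.6}
$$

We sum (4.6) over $j\in I_k$ and over $k$. The left-hand side gives $\frac{40}3\beta^2$.

For the first term on the right, note that $\sum_{j\in I_k}t_j^{-1}\le4/(3s_{k-1})$ and $\|v_k\|^2\le s_{k+1}\|v_k\|_{M_J}^2$. By the Cauchy–Schwarz inequality, its sum is at most

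$$
b\Big(\sum_k\|v_k\|^2\sum_{j\in I_k}t_j^{-1}\Big)^{1/2}\le\frac2{\sqrt3}\,2^{40}\,b\,\beta.
$$

For the second term, we use the disjointness of the $I_k$, inequality (4.4), and Lemma 3.6 for each $v_k$. Its sum is at most

$$
\Big(\sum_{j=1}^Jt_j\|R_jf\|^2\Big)^{1/2}\Big(128\sum_k\mathcal E(v_k)\Big)^{1/2}\le\sqrt{96}\,F\beta\le10F\beta.
$$

It follows that $\beta\le2^{37}b+\frac34F$. Together with (4.5), this gives

$$
F\le\|v_0\|_{M_J}+\beta\le2^{21}b_0+2^{37}b+\tfrac34F.
$$

Thus $F\le2^{39}(b_0+b)$, and $F^2\le2^{79}(b_0^2+b^2)$. ∎

The small lower constant comes from the averaging over levels. The theorem shows that the condition number is bounded by an absolute constant, but its numerical value is not a useful prediction of iteration counts.

### 4.3. Laplacians without Toeplitz structure

Using the first power of the resolvent gives moderate constants, at the price of a logarithmic dependence. It also removes the need for translation invariance.

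**Theorem 4.2.** *Let $T$ be any Laplacian, and let $V$ and $D\ge0$ be arbitrary. Suppose that $J\ge1$ and $t_J\lambda_{\min}(M)\ge1$. Then $B_J'=\Lambda^{-1}+\sum_{j=1}^Jt_j\Phi_jS_j\Phi_j$ satisfies*

$$
\frac1{128J}M^{-1}\le B_J'\le(J+2)M^{-1}.
$$

*Proof.* By (3.1) and Lemma 3.1,

$$
\|\varphi_jg\|^2+t_j\|\varphi_jg\|_M^2\le\langle\varphi_j\varphi_{j-1},g^2\rangle+t_j\mathcal E(g)\le\|g\|_{I+t_jT}^2.
$$

Transposing as in Lemma 3.4 gives $t_j\Phi_jS_j\Phi_j\le t_jR_j\le M^{-1}$. Since $\Lambda^{-1}\le2M^{-1}$, the upper bound follows.

For the lower bound, let $v\in\mathbb R^V$. Taking $g=v/\varphi_j$ on $V$ in (3.1) shows that $\langle M\varphi_j/\varphi_j,v^2\rangle\le\|v\|_M^2$. Lemma 3.1 and (3.2) then give

$$
\langle M\varphi_j,v^2\rangle\le\|v\|_M^2,\qquad\langle\Gamma(\varphi_j),v^2\rangle\le6\|v\|_M^2.\tag{4.7}
$$

On the cone $0\le q\le p$, define $y(p,q)=p-q^2/p$, with $y(0,0)=0$. This continuous function satisfies $0\le y\le\min\{p,2(p-q)\}$, and its partial derivatives are bounded by $2$ in modulus. Set

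$$
Y_j=y(\varphi_j,\varphi_{j+1})\quad(1\le j<J),\qquad Y_J=\varphi_J,\qquad g_j=Y_jv,\qquad g_0=(1-\varphi_1^2)v.
$$

Telescoping gives $v=g_0+\sum_{j=1}^J\varphi_jg_j$.

We have $0\le Y_j\le1$ and $\Gamma(Y_j)^{1/2}\le2\Gamma(\varphi_j)^{1/2}+2\Gamma(\varphi_{j+1})^{1/2}$. The product rule for differences and (4.7) yield

$$
\mathcal E(g_j)^{1/2}\le\mathcal E(v)^{1/2}+\langle\Gamma(Y_j),v^2\rangle^{1/2}\le(1+4\sqrt6)\|v\|_M,
$$

so $\mathcal E(g_j)\le117\|v\|_M^2$.

For $j<J$, we have $Y_j^2\le Y_j\le8t_jM\varphi_{j+1}$. Hence $t_j^{-1}\|g_j\|^2\le8\|v\|_M^2$ by (4.7). The same bound holds for $j=J$ by the assumption on $t_J$. Finally, $a(1-\varphi_1)=M\varphi_1$ on $V$, so

$$
\|g_0\|_\Lambda^2\le\langle Dv,v\rangle+2\langle M\varphi_1,v^2\rangle\le3\|v\|_M^2.
$$

Since $(t_jS_j)^{-1}=t_j^{-1}I+T$, the Cauchy–Schwarz inequality gives

$$
\langle f,v\rangle^2\le\langle f,B_J'f\rangle\Big(\|g_0\|_\Lambda^2+\sum_{j=1}^J\big(t_j^{-1}\|g_j\|^2+\mathcal E(g_j)\big)\Big)\le128J\,\langle f,B_J'f\rangle\,\|v\|_M^2.
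$$

Taking $v=M^{-1}f$ completes the proof. ∎

**Remark 4.1.** For circulant $T$, one preconditioner has both properties. Assume $J\ge1$ and $t_J\lambda_{\min}(M)\ge1$, and use $S_j^2+J^{-1}S_j$ in place of $K_j$ in (4.2). This needs no additional transforms. By the two theorems and the inequality $t_j\Phi_jS_j\Phi_j\le M^{-1}$, the preconditioned spectrum lies in

$$
\big[\max\{2^{-80},(128J^2)^{-1}\},\ 26\big].
$$

## 5. Implementation

### 5.1. Computation of the weights

The definition of $\varphi_j$ involves a linear system of the same kind as the one we wish to solve. This is not circular, because the preceding weights already precondition that system.

All operation counts refer to exact arithmetic. We use the standard estimate for the preconditioned conjugate gradient (PCG) method: $k$ steps reduce the energy norm of the error by a factor of at most $2\varrho^k$, where $\varrho=(\sqrt\kappa-1)/(\sqrt\kappa+1)$ and $\kappa$ is the preconditioned condition number.

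**Theorem 5.1.** *Let $T$ be circulant, and let a bound $0<\lambda_0\le\lambda_{\min}(M)$ be given. Let $J\ge1$ be the least integer with $t_J\lambda_0\ge1$. Assume (4.1), and suppose that each $K_j$ can be applied in $W\ge N$ operations. Put $C=JW+N\log N$.*

*A deterministic setup of $O(J(J+\log N)C)$ operations produces a preconditioner $\widetilde B_J$ with $\frac14B_J\le\widetilde B_J\le\frac94B_J$. Each system $Mv=f$ can then be solved to relative error $\varepsilon\in(0,1)$ in the $M$-norm with $O(C\log(2/\varepsilon))$ operations. The implied constants depend only on $\mu$ and $\nu$.*

*Proof.* Let $\|\cdot\|_*$ be the norm associated with $M+aI$, and set $\gamma=(3J\sqrt{\nu t_J})^{-1}$. Starting from $\widetilde\varphi_0=1_V$, we construct $\widetilde\varphi_j\in\mathbb R^V$ such that $\delta_j=\widetilde\varphi_j-\varphi_j$ satisfies

$$
\|\delta_j\|_*\le j\gamma.\tag{5.1}
$$

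Suppose this holds up to level $j\le J$, and let $\widetilde B_j$ be (4.2) with the approximate weights. By (2.4), $\Lambda_{xx}\delta_i(x)^2\le\|\delta_i\|_*^2$ for every $x\in V$. Since $K_i\le\nu I$,

$$
\sum_{i=1}^jt_i\|K_i^{1/2}(\delta_if)\|^2\le\nu\cdot\tfrac43t_J(J\gamma)^2\langle f,\Lambda^{-1}f\rangle\le\tfrac14\langle f,B_jf\rangle.
$$

The triangle inequality, applied to the sum of squares defining $\langle f,B_jf\rangle$, gives $\frac14B_j\le\widetilde B_j\le\frac94B_j$.

If $j<J$, apply PCG with $\widetilde B_j$ and zero initial guess to

$$
(I+t_{j+1}M)x=\widetilde\varphi_j.
$$

The matrix $M+t_{j+1}^{-1}I$ lies between $\frac12M_j$ and $M_j$. By Theorem 4.1, the convergence factor is bounded by some $\varrho<1$ depending only on $\mu$ and $\nu$. Also

$$
\|\widetilde\varphi_j\|\le\sqrt N+J\gamma/\sqrt a\le2\sqrt N,\qquad M+aI\le a(I+t_{j+1}M).
$$

The error $\xi$ after $k$ steps therefore satisfies

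$$
\|\xi\|_*\le2\sqrt a\,\varrho^k\|\widetilde\varphi_j\|\le4\sqrt{aN}\,\varrho^k.
$$

As $at_J=4^{J-1}$, this is at most $\gamma$ for some $k=O(J+\log N)$. Take the resulting iterate as $\widetilde\varphi_{j+1}$. Then $\delta_{j+1}=R_{j+1}\delta_j+\xi$. Since $R_{j+1}$ is a contraction in $\|\cdot\|_*$, (5.1) holds at level $j+1$.

Each iteration uses one multiplication by $M$, performed by the FFT, and at most $J$ multiplications by the matrices $K_i$. It costs $O(C)$, which gives the setup cost. The last assertion follows from Theorem 4.1 and the PCG estimate. ∎

For any circulant Laplacian, the choice $K_j=S_j^2$ gives $W=O(N\log N)$. If $a/\lambda_0$ is bounded by a fixed power of $N$, the setup costs $O(N\log^4N)$ and each solve costs $O(N\log^2N\log(2/\varepsilon))$. Large entries of $D$ do not increase either cost.

### 5.2. Riesz fractional diffusion equations

For the Riesz equation, each $K_j$ can be a product of tridiagonal solves.

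**Corollary 5.1.** *Fix $d$ and $\alpha_1,\dots,\alpha_d\in(1,2)$, and let $N=2^dn_1\cdots n_d$. Let $M$ be any principal submatrix of $-A+E$, where $A$ is as in (2.2) and $E$ is any nonnegative diagonal matrix. After a setup of $O(N\log^3N)$ operations, each system with matrix $M$ can be solved to relative error $\varepsilon$ in the $M$-norm with $O(N\log N\log(2/\varepsilon))$ operations. The constants depend only on $d$ and the $\alpha_i$.*

*Proof.* Use the embedding of Lemma 2.1. By (2.1),

$$
a\le4\sum_ic_i,\qquad\lambda_0:=2\sum_ic_i\sum_{k\ge n_i}\omega_k^{(\alpha_i)}\gtrsim N^{-2}\sum_ic_i,
$$

and $M\ge\lambda_0I$. Hence $J=O(\log N)$.

Let $L_i$ be the periodic second difference matrix in direction $i$, with symbol $\ell(\theta_i)=4\sin^2(\theta_i/2)$. Choose

$$
K_j=\prod_{i=1}^d\big(I+(c_it_j)^{2/\alpha_i}L_i\big)^{-2}.
$$

Its application consists of cyclic tridiagonal solves, so $W=O(N)$. It remains to verify (4.1). All matrices there are circulant, and we denote their symbols by hats.

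For a nonzero frequency $\theta\in(\pi/n)\mathbb Z$ with $|\theta|\le\pi$, (2.1) gives

$$
\sum_{k=1}^{n-1}\omega_k^{(\alpha)}(1-\cos k\theta)\asymp|\theta|^\alpha.
$$

The upper bound follows from $1-\cos k\theta\le\min\{2,k^2\theta^2\}$. For the lower bound, keep the terms up to $\min\{n-1,\lfloor\pi/|\theta|\rfloor\}$, which is at least $\pi/(2|\theta|)$. For these terms, $1-\cos k\theta\ge2k^2\theta^2/\pi^2$.

Thus $t_j\widehat T\asymp\sum_iy_i$, where $y_i=c_it_j\ell(\theta_i)^{\alpha_i/2}$. Since $\frac12(1+y)\le1+y^{2/\alpha}\le(1+y)^2$ for $y\ge0$,

$$
(1+t_j\widehat T)^{-4d}\lesssim\widehat K_j\lesssim(1+t_j\widehat T)^{-2}.
$$

This proves the upper inequality in (4.1). For the lower one, note that $\widehat P_j=\prod_{l=0}^{j-1}(1+4^{-l}t_j\widehat T)^{-1}$ and that $4^{-l}t_j\widehat T\le1/2$ for $l\ge j$. Therefore

$$
\widehat P_j\le(3/2)^{2d}\prod_{l=0}^{2d-1}(1+4^{-l}t_j\widehat T)^{-1}\lesssim(1+t_j\widehat T)^{-2d},
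$$

and $\widehat P_j^2\lesssim\widehat K_j$. The result now follows from Theorem 5.1. ∎

**Remark 5.1.** The choice $E=I+D_\eta$ gives (2.2). The cost bounds are uniform in the domain, the penalty, the time step, the diffusivities and the mesh ratios, and one setup serves all time steps. Principal submatrices give exact Dirichlet conditions, and $E=0$ gives the steady problem.

A common variable diffusivity leads to $I-HA$, with $H$ positive and diagonal. Since $I-HA=H(H^{-1}-A)$, this case is covered without any assumption on the smoothness or contrast of $H$. The error is then measured in the norm of $H^{-1}-A$.

## 6. Concluding remarks

We have shown that the inverse of a circulant Laplacian, restricted to any set and perturbed by any nonnegative diagonal, is equivalent with absolute constants to a Jacobi term plus a short sum of diagonally scaled circulant matrices. The only information needed about the domain and the diagonal is the Jacobi term and the survival probabilities, which the method computes itself.

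The results assume symmetry and nonpositive off-diagonal entries. They concern the linear systems, and not the discretization or penalization error. We report no numerical experiments. Two questions remain: the best lower constant in Theorem 4.1, and whether an absolute bound holds for Laplacians without translation invariance.
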